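# Duration Diff-in-Diff with Calendar Shocks: How Many Control Cohorts Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deaner and Ku (2024) apply difference-in-differences to hazard rates. They illustrate the method by comparing a treated cohort with one whose spells began a year earlier. In such a design, a calendar shock reaches the two groups at different durations and does not difference out. We ask how many earlier cohorts are needed to remove it.

We assume that the untreated hazard is a sum of cohort, duration and calendar effects, that each cohort has one start date, and that the controls satisfy an overlap condition. One control cohort never suffices. With two or more, the treatment effect is identified if the pre-treatment period is longer than $d-g$, and is not identified if it is shorter. Here $d$ is the greatest common divisor of the gaps between control start dates, and $g$ is that of the gaps between all start dates.

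With no pre-treatment period and no cohort effects, we find the minimax mean squared error over Sobolev classes, up to constants, for every admissible choice of start dates. For almost all start dates and horizons, two controls do not identify the effect, three give error $(\ln n)^{2+o(1)}/n$, and four give error of order $1/n$.

---

Reforms to unemployment insurance, parole or residency rules often reach people according to when their spell began. Earlier cohorts are then the natural controls. Deaner and Ku (2024), hereafter DK, show how to use them. If untreated hazards differ across groups by a constant, one can apply diff-in-diff to changes in log survival rates and never estimate a hazard function.

A spell runs on two clocks, however. The job-finding rate depends both on the time spent unemployed and on the current state of the labor market. Comparing two cohorts at the same duration removes the first dependence but not the second. Comparing them on the same date removes the second but not the first. We ask whether further cohorts can remove both, and whether the resulting method remains as simple as DK's.

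We study finitely many cohorts, each with a single start date, under a condition on the length of follow-up (Assumption 4). We obtain three results.

First, for additive hazards we find the exact length of pre-treatment period that identification requires. Whenever the effect is identified, the counterfactual log survival is a finite linear combination of observed log survivals. DK's approach to estimation and inference then carries over.

Second, DK's two leading specifications behave very differently with two clocks. Proportional hazards has the same identification threshold when whole survival curves are known. But it never identifies the effect from finitely many observation times, and bounds on the hazard components alone do not permit uniformly consistent estimation.

Third, we consider additive hazards with no pre-treatment period and no cohort effects. Here a finite formula generally does not exist. We construct an estimator from exactly observed durations and show that it is minimax, up to constants, over classes with at least one derivative. For almost all start dates and horizons, identification takes three control cohorts and root-$n$ estimation takes four. No finite number of derivatives changes these counts.

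### Related Literature

DK distinguish spell time from calendar time and address seasonality by reweighting. Their restrictions compare groups on one clock at a time. Multiplicative models with both clocks appear in Imbens (1994) and Efron (2002), and additive models in Scheike (2001).

The closest estimation result is that of Hiabu, Nielsen and Scheike (2021). They estimate the cumulative components of an additive two-clock model at the root-$n$ rate without smoothing. Their argument uses compactness of a backfitting operator, and they mention cohort effects as an extension. With finitely many start dates that operator is built from shifts and is not compact. We show that root-$n$ estimation can then be impossible even though the effect is identified.

Our model is an age-period-cohort model. Identification by double differences under equal spacing is well understood (Kuang, Nielsen and Nielsen, 2008). It is also known that coarser spacing leaves periodic components unidentified (Fienberg and Mason, 1979; Gascoigne and Smith, 2023). Okubo (2026) studies this for panel entry cohorts that share a common stride. We use the same periodic components. What we add is the exact pre-treatment length that removes their influence on the treatment effect, for arbitrary real start dates, and the minimax theory. Our overlap condition plays the role of the length condition in the periodicity theorem of Fine and Wilf (1965).

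Rational approximation also governs rates in boxcar deconvolution (Johnstone and Raimondo, 2004), where additional channels are known to help (De Canditiis and Pensky, 2006). After a reduction to the circle, our risk bounds follow the approach of Donoho and Liu (1991) to linear functionals. The resulting series are classical in ergodic theory and discrepancy theory (Petersen, 1973; Beck, 2014). The condition in Theorem 4(i) has a counterpart for circle rotations in Oren (1982).

## 1 Motivation and Background

Individual $i$ belongs to a group $G_i\in\{1,\dots,K\}$, where $K\ge2$. Spells in Group $k$ begin on calendar date $-L_k$, with
$$0=L_1<L_2<\dots<L_K.$$
We call $L_k$ the *lag* of Group $k$. Time $t$ is measured from the start of the spell, and $Y_{i,t}$ indicates that the spell has ended by $t$. The data end on calendar date $T$, so Group $k$ is observed for $0\le t\le T_k:=T+L_k$.

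Group 1 is treated after duration $t^*\in[0,T)$. The other $K-1$ groups are controls. A superscript $(0)$ denotes the counterfactual without treatment. The target is
$$\tau_t:=E[Y_{i,t}-Y^{(0)}_{i,t}\mid G_i=1],\qquad t^*<t\le T.$$
Following DK, let $R_{k,t}:=-\ln(1-E[Y_{i,t}\mid G_i=k])$, and define $R^{(0)}_{k,t}$ likewise. Then
$$\tau_t=\exp(-R^{(0)}_{1,t})-\exp(-R_{1,t}).$$

**Assumption 1 (Absorbing State).** $Y_{i,t}$ and $Y^{(0)}_{i,t}$ are binary, nondecreasing in $t$, and zero at $t=0$. There are bounded nonnegative hazards with $R_{k,t}=\int_0^th_k$ and $R^{(0)}_{k,t}=\int_0^th^{(0)}_k$.

**Assumption 2 (No Anticipation/Spill-Overs).** $Y_{i,t}=Y^{(0)}_{i,t}$ whenever $G_i\ne1$ or $t\le t^*$.

### 1.1 Consequences of Calendar Shocks

DK's common dynamics condition can be written as $h^{(0)}_k(t)=c_k+a(t)$. Suppose that conditions on calendar date $s$ add $b(s)$ to every hazard. Then
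$$h_1^{(0)}(t)-h_2^{(0)}(t)=c_1-c_2+b(t)-b(t-L_2).$$
This difference is constant if $b$ is linear or has period $L_2$. A one-year lag therefore handles trends and seasons. It does not handle a recession. If the recession begins after date $t^*$, it also leaves the pre-trend test unaffected.

## 2 Model and Identification

**Assumption 3 (Common Dynamics on Two Clocks).** There are constants $c_k$ and bounded measurable functions $a,b$ such that
$$h^{(0)}_k(t)=c_k+a(t)+b(t-L_k),\qquad 0\le t\le T_k.$$

Write $L:=L_2$, $d_k:=L_k-L_2$ and $D:=d_K$. Thus $D$ is the span of the control start dates.

**Assumption 4 (Overlap).** $D\le T_2$.

The greatest common divisor of positive real numbers is the largest positive number of which all are integer multiples. We set it to zero if there is no such number. For $K\ge3$, define
$$d:=\gcd(d_3,\dots,d_K),\qquad g:=\gcd(L_2,\dots,L_K),\qquad \Gamma:=d_3\mathbb Z+\dots+d_K\mathbb Z.$$
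If $d>0$, then $\Gamma=d\mathbb Z$ and $g=\gcd(d,L)$. If $d=0$, then $\Gamma$ is dense and $g=0$.

We say that $R^{(0)}_{1,t}$ has a *finite formula* if it equals a finite linear combination of the observed $R_{k,x}$ with $k\ge2$ or $x\le t^*$. The coefficients and evaluation times may depend only on $t$, $t^*$, $T$ and the lags.

### 2.1 Identification Under Common Dynamics

As a worked example, take $L_3=2L$. Direct substitution gives
$$R^{(0)}_{1,t}=R_{2,t}+(R_{2,t+L}-R_{2,L})-(R_{3,t+L}-R_{3,L})+ct,\tag{2.1}$$
where $c=c_1-2c_2+c_3$. The first and last terms form DK's imputation. The middle terms measure the change in calendar conditions by comparing the two controls at longer durations. Any $t\in(0,t^*]$ determines $c$.

With unequal spacing, the corresponding identity is recursive. For $d_3\le t\le T$,
$$h_1^{(0)}(t)=h_1^{(0)}(t-d_3)+h_3(t)-h_2(t-d_3)+h_2(t+L)-h_3(t+L).$$
It can be started from a pre-treatment period of length $d_3$. Theorem 1 gives the exact requirement in general.

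**Theorem 1.** *Suppose Assumptions 1–4 hold, and consider the condition*
$$K\ge3,\quad\text{and either}\quad t^*>d-g\quad\text{or}\quad t^*=d>0.\tag{2.2}$$

*(i) If (2.2) holds, then $R^{(0)}_{1,t}$ has a finite formula for every $t\le T$, and so $\tau_t$ is identified.*

*(ii) If (2.2) fails, then $\tau_t$ is not identified for any $t\in(t^*,T]$, whatever the true model. Every counterfactual mean in the interval $\big[E[Y^{(0)}_{i,t}\mid G_i=1],\,1\big)$ is consistent with the observed survival curves.*

**Remark 1: Smoothness.** If $K=2$ or $t^*<d-g$, the alternative models in part (ii) differ from the truth by infinitely differentiable functions. The failure is not caused by allowing rough hazards.

**Remark 2: Special Cases.** Given two or more controls, any positive pre-treatment period suffices if all cohorts are equally spaced. For almost all lags, two controls require $t^*\ge L_3-L_2$, while three require only $t^*>0$.

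**Remark 3: Discrete Data.** The proof of part (i) is constructive. If the lags, $t^*$ and $t$ are integers, the formula can be chosen to use only integer durations. It involves only group means, so repeated cross-sections suffice.

### 2.2 Identification Under Proportional Hazards

The two-clock version of DK's other specification is
$$h^{(0)}_k(t)=c_k\,a(t)\,b(t-L_k),\tag{2.3}$$
where $c_k>0$ and $a,b$ are measurable, positive, bounded, and bounded away from zero.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 and (2.3) hold. Fix $t\in(t^*,T]$.*

*(i) The complete survival curves identify $\tau_t$ if and only if (2.2) holds.*

*(ii) Whatever the lags and the true model, the group means at finitely many durations do not identify $\tau_t$.*

*(iii) Suppose $n$ independent durations per group are observed exactly, censored at $T_k$. Over models with $c_k=1$ and $1/2\le a,b\le3/2$, the minimax mean squared error for $\tau_t$ is bounded away from zero uniformly in $n$.*

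The reason is that short fluctuations in $a$ and $b$ can line up for the treated cohort alone. They average out of a sum, but need not average out of a product.

## 3 Estimation and Inference

Suppose we observe $n$ independent individuals in each group. In the setting of Theorem 1(i), we replace each $R_{k,x}$ in the formula by $-\ln(1-\bar Y_{k,x})$. The resulting estimate of $\tau_t$ is a smooth function of finitely many sample means. The delta method gives root-$n$ asymptotic normality. When the limiting variance is positive, it also justifies resampling individuals as DK do.

### 3.1 Estimation Without a Pre-Treatment Period

Job seekers who know that their benefits will last longer may respond from the first day of the spell. Then $t^*=0$, and Theorem 1 shows that a further restriction is needed. We set every $c_k$ to zero, which is the two-clock version of DK's case of equal hazards.

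We now take durations to be observed exactly, with censoring at $T_k$. Fix $M>0$ and an integer $\sigma\ge0$. Let $\mathcal M_\sigma$ contain the models satisfying Assumptions 1–3 in which:

- $c_k=0$ for all $k$, $0\le a,b\le M$, and $h_1\le2M$;
- $a$ and $b$ have weak derivatives of orders $1,\dots,\sigma$, each with $L^2$ norm at most $M$.

The class $\mathcal M_0$ imposes no smoothness. The minimax risk is
$$\rho_{n,\sigma}:=\inf_{\hat\tau}\sup_{\mathcal M_\sigma}E(\hat\tau-\tau_t)^2.$$

Let $K\ge3$. For integers $j\ne0$, put
$$p_j:=\frac{\sin^2(\pi jt/D)\,\sin^2(\pi jL/D)}{j^2},\qquad q_j:=\sum_{k=3}^K\sin^2(\pi jd_k/D).$$
To interpret these, add a wave of period $D/j$ to $a$ and offset it in $b$, so that Group 2 is unaffected. The target then moves by order $\sqrt{p_j}$, while the control hazards move by order $\sqrt{q_j}$. Define
$$V_{n,\sigma}:=\frac1n+\sum_{j\ge1}\frac{p_j}{nq_j+j^{2\sigma}},\qquad W:=\sum_{j\ge1}\frac{p_j}{q_j},$$
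with $0/0=0$ and $p/0=\infty$ for $p>0$.

We construct the estimator in three steps.

**Step 1: Separate a periodic component.** Comparing controls on the same date gives
$$u_k(x):=h_k(x+d_k)-h_2(x)=a(x+d_k)-a(x),\qquad 0\le x\le T_2.$$
Fix a smooth $\chi:[0,1]\to[0,1]$ that equals one near 0 and zero near 1. For $x\in[0,D)$ and integers $l\ge0$ with $x+lD\le T_K$, set
$$r(x+lD):=\sum_{m=0}^{l-1}u_K(x+mD)-\chi(x/D)\,u_K(x).$$
The sum telescopes, so $f:=a-r$ is $D$-periodic. On $[0,D)$,
$$U_k(x):=u_k(x)-r(x+d_k)+r(x)=f(x+d_k)-f(x).\tag{3.1}$$
Both $r$ and $U_k$ are known linear transformations of the control hazards. With $\psi:=1_{[0,t]}-1_{[L,L+t]}$, we have
$$R^{(0)}_{1,t}=\int_L^{L+t}h_2+\int\psi r+\int\psi f.\tag{3.2}$$

**Step 2: Recover selected frequencies.** Let
$$\psi_j:=\int\psi(x)e^{2\pi\mathrm ijx/D}dx,\qquad z_{kj}:=e^{2\pi\mathrm ijd_k/D}-1.$$
For a symmetric set $J$ of frequencies with $q_j>0$, define the real functions
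$$w_k(x):=\sum_{j\in J}\frac{\psi_j\bar z_{kj}}{4Dq_j}e^{-2\pi\mathrm ijx/D}.$$
Replace $\int\psi f$ in (3.2) by $\sum_{k\ge3}\int_0^Dw_kU_k$. After collecting terms, the result has the form
$$R_J=\sum_{k=2}^K\int_0^{T_k}\omega_kh_k$$
with known weights $\omega_k$.

**Step 3: Plug in.** Estimate each integral by its Nelson–Aalen analogue. That is, sum over the observed exits in Group $k$ the weight $\omega_k$ at the exit time, divided by the number then at risk. Call the total over groups $\hat R_J$. Our estimator is
$$\hat\tau_t:=\exp\big(-\max\{\hat R_{J_n},0\}\big)-(1-\bar Y_{1,t}),\qquad J_n:=\{j:1\le|j|\le n,\ nq_j\ge|j|^{2\sigma}\}.$$

**Theorem 3.** *Suppose $t^*=0$, $K\ge3$ and Assumption 4 holds. There is a constant $C$, depending only on $K,M,\sigma$ and upper bounds on $T_K$, $1/D$ and $1/t$, such that for all $n$:*

*(i) For $\sigma\ge0$, $\ \sup_{\mathcal M_\sigma}E(\hat\tau_t-\tau_t)^2\le CV_{n,\sigma}$.*

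*(ii) For $\sigma\ge1$, $\ \rho_{n,\sigma}\ge V_{n,\sigma}/C$.*

*If $W<\infty$, take instead $J=\{j:q_j>0\}$. At every model in $\mathcal M_0$, the quantity $\sqrt n\,\big(e^{-\hat R_J}-(1-\bar Y_{1,t})-\tau_t\big)$ then converges in distribution to a centered normal law.*

The constant does not depend on the arithmetic of the lags. The bounds therefore apply equally to lags measured in whole days, and $V_{n,\sigma}$ can be computed before any outcomes are seen.

### 3.2 The Number of Control Cohorts

Below, "almost every" refers to Lebesgue measure on the lags satisfying Assumption 4 and on the horizons $t\in(0,T]$.

**Theorem 4.** *In the setting of Theorem 3, the following hold over $\mathcal M_\sigma$ for every $\sigma\ge0$.*

*(i) A finite formula exists if and only if $t\in\Gamma$ or $L\in\Gamma$. When neither holds, $\tau_t$ is identified if and only if $d=0$. In particular, two controls identify $\tau_t$ only if $t$ or $L$ is a multiple of $D$.*

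*(ii) If $W<\infty$, then $\rho_{n,\sigma}$ is of exact order $1/n$. If $W=\infty$, then $n\rho_{n,\sigma}\to\infty$.*

*(iii) With three controls and any lags for which $L\notin\Gamma$, we have $W=\infty$ for almost every $t$. For almost every $(L_2,L_3,L_4,t)$,*
$$\rho_{n,\sigma}=\frac{(\ln n)^{2+o(1)}}{n}.$$

*(iv) With four or more controls and almost every choice of lags, $W<\infty$ for all $t$.*

With three controls, then, the effect is root-$n$ estimable at all horizons only when finite formulas exist. With four, it is root-$n$ estimable for almost all lags and horizons even though no finite formula exists.

**Remark 4: Lack of Uniformity.** Part (iv) does not bound $W$ uniformly in the lags. Designs with $d>0$ and $t,L\notin\Gamma$ are dense, and $W$ tends to infinity near each of them. In a given study, $V_{n,\sigma}$ is a better guide than the number of cohorts.

## 4 Application: Choosing Cohorts for the Austrian Reform

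DK study an extension of Austrian unemployment benefits, using a lag of 365 days and $t^*=202$. The table applies Theorem 1 to this design and some alternatives, treating each cohort as having one start date. Assumption 4 holds in every row because $T>202$.

| Control lags (days) | $d$ | $g$ | $d-g$ | Identified with $t^*=202$? |
|---|---|---|---|---|
| 365 | – | – | – | No |
| 365, 730 | 365 | 365 | 0 | Yes |
| 365, 545 | 180 | 5 | 175 | Yes |
| 365, 600 | 235 | 5 | 230 | No |
| 365, 600, 830 | 5 | 5 | 0 | Yes |

Adding the cohort from two years earlier permits arbitrary additive calendar shocks, through formula (2.1). The cost is that the controls must be followed to duration $t+365$, when fewer people remain at risk. In the last row no pair of controls suffices, but the three together need only one pre-treatment day.

These are design calculations, and we have not re-estimated the effect. DK's cohorts pool many start dates. Assumption 3 need not survive pooling, so (2.1) should be read as holding start date by start date.

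## Appendix A: Proofs

We use three facts repeatedly.

First, to specify a model it suffices to give bounded nonnegative hazards with $h_k=h_k^{(0)}$ almost everywhere on the untreated region. Let the factual and counterfactual spells end when their integrated hazards reach the same unit exponential variable. Assumptions 1 and 2 then hold.

Second, for a locally bounded function $f$ and a constant $\kappa_0$, consider the perturbation
$$a(x)\mapsto a(x)+f(x),\qquad b(s)\mapsto b(s)-f(s+L),\qquad c_1\mapsto c_1+\kappa_0.\tag{A.1}$$
It adds $f(x)-f(x-d_k)$ to the hazard of control $k$. It adds $\kappa_0+f(x)-f(x+L)$ to $h_1^{(0)}$. We always keep the factual hazard $h_1$ fixed when applying it.

Third, we use Le Cam's bound (Tsybakov, 2009, Chapter 2). Suppose a parameter differs by $\delta$ under two sampling distributions at total variation distance $v$. Then every estimator has mean squared error at least $\delta^2(1-v)/8$ under one of them. Either distribution may be a mixture of models with a common parameter value. By Pinsker's inequality, $v\le1/2$ if the Kullback–Leibler divergence is at most $1/2$.

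### Proof of Theorem 1

**Part (i).** Replacing $(a(x),b(s),c_k)$ by
$$(a(x)+\lambda x+\mu,\ \ b(s)-\lambda s-\mu,\ \ c_k-\lambda L_k)$$
leaves all hazards unchanged. We may therefore normalize $c_K=c_2$ and $A(D)=0$, where $A(x):=\int_0^xa$.

Write $X\equiv X'$ if, for all normalized parameters, $X-X'$ equals one fixed finite linear combination of untreated observed log survivals. We must show that $R_{1,t}^{(0)}\equiv0$.

For $k\ge3$ and $0\le x\le T_2$, the calendar effect cancels in
$$R_{k,x+d_k}-R_{k,d_k}-R_{2,x}=(c_k-c_2)x+A(x+d_k)-A(d_k)-A(x).\tag{A.2}$$
Taking $k=K$ gives $A(x+D)\equiv A(x)$. Let $F$ be the $D$-periodic function equal to $A$ on $[0,D)$. Then $F(0)=0$, and $A(x)\equiv F(x)$ for $x\in[0,T_K]$.

By Assumption 4 we may take $x=D$ in (A.2), which gives $c_k-c_2\equiv0$. Hence
$$F(x+\gamma)\equiv F(x)+F(\gamma)\tag{A.3}$$
holds for $\gamma=d_k$, first for $x\in[0,D]$ and then for all real $x$ by periodicity. The set of $\gamma$ for which (A.3) holds at every $x$ is closed under addition and negation. It therefore contains $\Gamma$.

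Put $\kappa:=c_1-c_2$. For $t\le T$,
$$R^{(0)}_{1,t}-(R_{2,t+L}-R_{2,L})=\kappa t+A(t)+A(L)-A(t+L).$$
Thus $R^{(0)}_{1,t}\equiv Z(t)$, where $Z(x):=\kappa x+F(x)+F(L)-F(x+L)$ is defined for all real $x$. By Assumption 2 and (A.3),
$$Z(x)\equiv0\quad(0\le x\le t^*),\qquad Z(x+\gamma)\equiv Z(x)+\kappa\gamma\quad(\gamma\in\Gamma).\tag{A.4}$$

*Case 1: $d=0$, or $0<d\le t^*$.* Under (2.2) there is some $\gamma\in\Gamma\cap(0,t^*]$. Then $\kappa\gamma\equiv Z(\gamma)-Z(0)\equiv0$. Hence $Z(t)\equiv Z(t-\gamma\lfloor t/\gamma\rfloor)\equiv0$.

*Case 2: $d-g<t^*<d$.* Here $g>0$, and both $N:=d/g$ and $L/g$ are integers. The function $P(x):=\sum_{l=0}^{N-1}F(x+lg)$ satisfies
$$P(x+g)-P(x)=F(x+d)-F(x)\equiv F(d).$$
So $P(x+L)-P(x)\equiv(L/g)F(d)$. It follows that
$$\sum_{l=0}^{N-1}Z(x+lg)\equiv N\kappa x+C_0,$$
where $C_0$ does not depend on $x$.

For $0\le x\le t^*-(d-g)$, the left side is $\equiv0$ by (A.4). Taking $x=0$ and then a positive $x$ in this range gives $C_0\equiv0$ and $\kappa\equiv0$. For $x\in[d-g,d)$ we obtain
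$$Z(x)\equiv-\sum_{l=1}^{N-1}Z(x-lg)\equiv0,$$
because each $x-lg$ lies in $[0,d-g)$. Thus $Z\equiv0$ on $[0,d)$, and (A.4) extends this to all $x$.

**Part (ii).** It suffices to find $(f,\kappa_0)$ for which (A.1) leaves the controls unchanged and
$$\Delta(x):=\kappa_0+f(x)-f(x+L)$$
is nonnegative, zero almost everywhere on $[0,t^*]$, and positive on some interval $(t^*,t^*+\epsilon)$. Nonnegative multiples of this perturbation preserve the data and raise $R^{(0)}_{1,t}$ by any desired amount. There are four cases.

*Case 1: $K=2$.* Take $\kappa_0=0$. Let $f$ be smooth, zero up to $t^*+L$, and strictly decreasing thereafter. Since $d_2=0$, the control is unchanged.

*Case 2: $d=g=t^*=0$.* Take $f=0$ and $\kappa_0=1$.

*Case 3: $t^*<d-g$.* Let $\zeta$ be smooth and $d$-periodic, positive on $(t^*,d)$ and zero on $[0,t^*]$. Modulo $d$, the nonnegative multiples of $L$ are the multiples of $g$ if $g>0$, and are dense if $g=0$. The arc $(t^*,d)$ is longer than $g$, so every sequence $x,x+L,x+2L,\dots$ meets it modulo $d$. By compactness there is an $N$ with
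$$P(x):=\sum_{l=0}^{N-1}\zeta(x+lL)>0\quad\text{for all }x.$$
Set $\zeta_l(x):=\zeta(x)/P(x-lL)$, so that $\sum_{l=0}^{N-1}\zeta_l(x+lL)=1$. Take
$$\kappa_0=1,\qquad f(x):=\sum_{l=0}^{N-1}\sum_{m=0}^{l-1}\zeta_l(x+mL).$$
This $f$ is smooth and $d$-periodic, so the controls are unchanged. Telescoping gives $\Delta=\sum_l\zeta_l$, which has the required signs.

*Case 4: $t^*=d-g$ and $g>0$.* Repeat Case 3 with $N=d/g$ and with $\zeta$ the periodic indicator of $[t^*,d)$. Here $P=1$. ∎

### Proof of Theorem 2

**Part (i).** The survival curves determine the untreated hazards almost everywhere, and hence the integrals $\int_0^x\ln h_k$ on the untreated region. The log hazards have the additive form of Assumption 3. The proof of Theorem 1(i) does not use their sign.

Under (2.2), that proof therefore determines $\int_0^x\ln h_1^{(0)}$ for every $x\le T$. This determines $h_1^{(0)}$ almost everywhere, and so $\tau_t$. If (2.2) fails, apply the perturbation of Theorem 1(ii) to the log hazards. It preserves the data and multiplies $h_1^{(0)}$ by $e^{\Delta}$, which raises $R_{1,t}^{(0)}$.

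**Part (ii).** Choose an open interval $I\subset(t^*,t)$, shorter than $L$, such that none of $I+L_1,\dots,I+L_K$ contains an observation time. Choose a nonzero smooth $\varphi$ supported in $I$, with $|\varphi|\le1/2$ and
$$\int\varphi(x)h_k^{(0)}(x)\,dx=\int\varphi(x-L_k)h_k^{(0)}(x)\,dx=0\quad\text{for all }k.$$
This is possible because there are only finitely many linear constraints. Multiply both $a$ and $b$ by $1+\varphi$.

For $k\ge2$ we have $\varphi(x)\varphi(x-L_k)=0$. So $h_k$ is multiplied by $1+\varphi(x)+\varphi(x-L_k)$, and its integral up to each observation time is unchanged. The hazard $h^{(0)}_1$ is multiplied by $(1+\varphi)^2$. It is unchanged before treatment, and $R^{(0)}_{1,t}$ rises by $\int\varphi^2h_1^{(0)}>0$.

**Part (iii).** Start from $a=b=c_k=h_1=1$, and take an interval $I\subset(t^*,t)$ shorter than $L$. Fix a nonzero smooth $\varphi_0$ supported in $(0,1)$, with integral zero and $|\varphi_0|\le1/2$. Split $I$ into $N$ equal cells, and let $\varphi_l$ be $\varphi_0$ with its argument rescaled to cell $l$. For independent fair signs $\epsilon_l$, set
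$$a=b=1+\sum_{l=1}^N\epsilon_l\varphi_l,$$
keeping $h_1=1$. For every $N$ and all signs, $R_{1,t}^{(0)}$ rises by the same amount, $|I|\int\varphi_0^2$.

Consider the likelihood ratio of one observation from control $k$, relative to the starting model. It equals one unless the exit time $x$ lies in $I$ or $I+L_k$. In those cases put $y=x$ or $y=x-L_k$, respectively. If $y$ lies in cell $l$, the ratio is $(1+\epsilon_l\varphi_l(y))(1+O(1/N))$, uniformly.

Fix $n$. For almost every sample the points $y$ are distinct, so they occupy distinct cells once $N$ is large. The likelihood ratio of the whole sample, averaged over signs, then tends to one. It is bounded in $N$, so the mixture converges to the starting distribution in total variation. Le Cam's bound gives a positive lower bound that does not depend on $n$. ∎

### Proof of Theorem 3

We first record a standard property of Nelson–Aalen integrals (see Andersen et al., 1993).

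**Lemma A.1.** *Consider $n$ independent durations with hazard $h\le H$ and survival function $S$, censored at $T'$. Let $N(x)$ count exits and let $Q(x)$ count those at risk. For nonrandom $\omega\in L^2[0,T']$, the error $\mathcal E:=\int\omega\,dN/Q-\int\omega h$ satisfies*
$$E\mathcal E^2\le C(H,T')\,\|\omega\|_2^2/n,\qquad \sqrt n\,\mathcal E\Rightarrow\mathcal N\Big(0,\int\omega^2h/S\Big).$$

*Proof.* The process $\xi(x):=N(x)-\int_0^xQh$ is a martingale, and
$$\mathcal E=\int\omega\frac{1\{Q>0\}}{Q}\,d\xi-\int\omega h\,1\{Q=0\}.$$
Here $Q(x)$ is binomial with success probability $S(x)\ge s:=e^{-HT'}$. Consequently
$$E[1\{Q>0\}/Q]\le 2/(ns),\qquad E[1\{Q>0\}/Q^2]\le 6/(ns)^2.$$
By the martingale isometry, the first term of $\mathcal E$ has second moment at most $2H\|\omega\|_2^2/(ns)$. The second has second moment at most $H^2T'\|\omega\|_2^2(1-s)^n$. This proves the bound.

Replacing $1\{Q>0\}/Q$ by $1/(nS)$ changes the first term by a variable with second moment
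$$\int\omega^2h\,E\left[\frac{1\{Q>0\}(nS-Q)^2}{n^2S^2Q}\right]=O(n^{-2}).$$
The order follows from Cauchy–Schwarz and $E(nS-Q)^4=O(n^2)$. What remains is an average of $n$ independent, identically distributed centered variables with variance $\int\omega^2h/S$. ∎

Below, $C$ may change from line to line and depends only on the quantities listed in the theorem. Direct calculation gives
$$\psi_0=0,\qquad|\psi_j|^2=(2D/\pi)^2p_j,\qquad\sum_{k=3}^K|z_{kj}|^2=4q_j.$$

**Part (i).** On $[0,D)$,
$$f(x)=\chi(x/D)\,a(x+D)+\big(1-\chi(x/D)\big)\,a(x).$$
The periodic extension of $f$ agrees with $a(x+D)$ on a two-sided neighborhood of zero. It therefore has $\sigma$ weak derivatives on the circle. By the Leibniz rule and Parseval's identity, its Fourier coefficients $f_j$ satisfy $\sum_{j\ne0}|j|^{2\sigma}|f_j|^2\le C$.

By (3.1), the $j$th Fourier coefficient of $U_k$ is $z_{kj}f_j$. Hence
$$\sum_k\int_0^Dw_kU_k=\sum_{j\in J}\psi_jf_j,\qquad\int\psi f=\sum_{j\ne0}\psi_jf_j.$$
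Cauchy–Schwarz bounds the bias:
$$\big(R_J-R_{1,t}^{(0)}\big)^2\le C\sum_{j\ge1,\ j\notin J}p_j/j^{2\sigma}.\tag{A.5}$$

The maps from the control hazards to $r$ and $U_k$ are sums of boundedly many shifts, multiplied by bounded functions. Their $L^2$ operator norms are at most $C$. Also,
$$\sum_k\|w_k\|_2^2=\sum_{j\in J}\frac{|\psi_j|^2}{4Dq_j}.$$
Thus $\sum_k\|\omega_k\|_2^2\le C(1+\sum_{j\in J}p_j/q_j)$, and Lemma A.1 gives
$$E(\hat R_J-R_J)^2\le\frac Cn\Big(1+\sum_{j\in J}p_j/q_j\Big).\tag{A.6}$$

Take $J=J_n$. Each $1\le j\le n$ contributes a constant multiple of $p_j/\max(nq_j,j^{2\sigma})$ to (A.5) or (A.6). The frequencies $j>n$ contribute at most $C\sum_{j>n}j^{-2}\le C/n$. The total is at most $CV_{n,\sigma}$.

Finally, $x\mapsto\exp(-\max\{x,0\})$ is 1-Lipschitz and $\operatorname{Var}(\bar Y_{1,t})\le1/n$. This proves (i).

**Part (ii).** Start from $a=b=M/2$ and $h_1=M$. Let $\eta>0$ be a small constant. Raising $h_1$ by $\eta/\sqrt n$ changes $\tau_t$ by at least $\eta/(C\sqrt n)$.

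The Kullback–Leibler divergence of one censored observation with hazard $h$ from one with hazard $M$ is
$$\int e^{-\int_0^xh}\big(h\ln(h/M)-h+M\big)\,dx\le\frac1M\int(h-M)^2.\tag{A.7}$$
The sample divergence is therefore at most $C\eta^2$. Le Cam's bound gives $\rho_{n,\sigma}\ge1/(Cn)$.

It remains to show that $\rho_{n,\sigma}\ge B/C$, where
$$B:=\sum_{j\ne0}\frac{|\psi_j|^2}{nq_j+|j|^{2\sigma}}.$$
Assume $B>0$. Let $f$ be the real $D$-periodic function with mean zero and Fourier coefficients
$$f_j:=\frac{\eta\,\bar\psi_j}{(nq_j+|j|^{2\sigma})\sqrt B}.$$
Then $\sum_{j\neq0}(nq_j+|j|^{2\sigma})|f_j|^2=\eta^2$. Since $\sigma\ge1$, Cauchy–Schwarz gives $\sup|f|\le2\eta$. The derivatives of $f$ up to order $\sigma$ have $L^2$ norm at most $C\eta$ on any interval of length $T_K$. For small $\eta$, applying (A.1) with $\kappa_0=0$ therefore gives a model in $\mathcal M_\sigma$.

Each control hazard changes by a function with squared $L^2$ norm at most $C\sum_jq_j|f_j|^2\le C\eta^2/n$. By (A.7), the sample divergence is at most $1/2$ for small $\eta$.

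Meanwhile $R^{(0)}_{1,t}$ changes by $\int\psi f=\eta\sqrt B$ and stays in $[0,2MT]$. So $\tau_t$ changes by at least $e^{-2MT}\eta\sqrt B$. Le Cam's bound completes (ii).

**Normality.** If $W<\infty$, then $p_j=0$ whenever $q_j=0$. With $J=\{j:q_j>0\}$, the bias (A.5) is zero. The weights $\omega_k$ lie in $L^2$ and do not depend on $n$. The claim follows from Lemma A.1, independence across groups and the delta method. ∎

### Proof of Theorem 4

Since $\mathcal M_1\subset\mathcal M_0$, lower bounds for $\sigma=1$ also hold for $\sigma=0$. Let $\|x\|$ denote the distance from $x$ to the nearest integer. We use $2\|x\|\le|\sin\pi x|\le\pi\|x\|$.

**Part (i).** In the proof of Theorem 1(i), the derivation of (A.3) and of $R^{(0)}_{1,t}\equiv Z(t)$ did not use (2.2). Now $\kappa=0$, so $Z(t)=F(t)+F(L)-F(t+L)$. By (A.3), this is $\equiv0$ if $t\in\Gamma$ or $L\in\Gamma$.

Conversely, suppose $R^{(0)}_{1,t}=\sum_l\beta_lR_{k_l,x_l}$ on $\mathcal M_\sigma$, with finitely many terms and each $k_l\ge2$. Perturb $a=b=M/2$ by small sines and cosines in (A.1), with $\kappa_0=0$. By linearity, for all real $\theta$,
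$$(e^{\mathrm i\theta t}-1)(1-e^{\mathrm i\theta L})=\sum_l\beta_l(e^{\mathrm i\theta x_l}-1)(1-e^{-\mathrm i\theta d_{k_l}}).$$
The functions $\theta\mapsto e^{\mathrm i\theta y}$ are linearly independent. We may therefore sum, on each side, the coefficients of those with $y\in\Gamma$. The right side gives zero, because $d_{k_l}\in\Gamma$. The left side gives
$$1\{t\in\Gamma\}+1\{L\in\Gamma\}-1-1\{t+L\in\Gamma\}.$$
This is negative unless $t\in\Gamma$ or $L\in\Gamma$.

Now suppose $t,L\notin\Gamma$. If $d>0$, then $j=D/d$ has $q_j=0<p_j$. Take for $f$ in (A.1) a small multiple of $\operatorname{Re}(\bar\psi_je^{2\pi\mathrm ijx/D})$. This changes $\tau_t$ but not the data.

If $d=0$, then $q_j>0$ for all $j\ge1$, since otherwise every $d_k$ would be a multiple of $D/j$. Dominated convergence gives $V_{n,\sigma}\to0$. So $\hat\tau_t$ is consistent and $\tau_t$ is identified.

**Part (ii).** By monotone convergence,
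$$nV_{n,\sigma}=1+\sum_{j\ge1}\frac{p_j}{q_j+j^{2\sigma}/n}\ \uparrow\ 1+W.$$
The claim follows from Theorem 3.

**Part (iii).** Put $\alpha:=d_3/D$ and $\beta:=L/D$. With three controls, $q_j=\sin^2(\pi j\alpha)$. The condition $L\notin\Gamma$ means $\beta\notin\mathbb Z+\alpha\mathbb Z$.

*Divergence of $W$.* If $\alpha$ is rational, the proof of (i) shows that $W=\infty$ for all $t\notin\Gamma$. For irrational $\alpha$ we use the theorem of Petersen (1973). It states that the series with terms
$$y_j:=\frac{\sin^2(\pi j\beta)}{j^2\sin^2(\pi j\alpha)}$$
converges if and only if $\beta\in\mathbb Z+\alpha\mathbb Z$.

If $W$ were finite on a set of horizons of positive measure, it would be bounded on such a set $E$. Then
$$\sum_jy_j\int_E\sin^2(\pi jt/D)\,dt<\infty.$$
The integrals tend to $|E|/2$ by the Riemann–Lebesgue lemma. Thus $\sum_jy_j<\infty$, contradicting $L\notin\Gamma$.

*Upper bound on the rate.* We have
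$$nV_{n,\sigma}\le2+\sum_{j\le n}j^{-2}\|j\alpha\|^{-2}.$$
For $l\ge0$, let $\mu_l:=\min_{1\le j<2^{l+1}}\|j\alpha\|$ and $X_l:=1/(2^l\mu_l)$. Modulo one, the points $j\alpha$ with $2^l\le j<2^{l+1}$ are at least $\mu_l$ from each other and from zero. This block therefore contributes at most
$$4^{-l}\cdot2\sum_{m\ge1}(m\mu_l)^{-2}\le4X_l^2.$$

For $\alpha$ uniform on $(0,1)$, a union bound gives $P(X_l>x)\le4/x$. Hence $E\min(1,X_l^2/y^2)\le8/y$. Take $y=(l+1)^{1+\epsilon}$ and sum over $l$. It follows that $\sum_lX_l^2/(l+1)^{2+2\epsilon}<\infty$ almost surely. So, for almost every $\alpha$ and every $\epsilon>0$,
$$nV_{n,\sigma}=O\big((\ln n)^{2+2\epsilon}\big).$$

*Lower bound on the rate.* Let $\nu_m$ be the partial quotients in the continued fraction of $\alpha$, and let $Q_m$ be the denominators of its convergents. They satisfy $\|Q_{m-1}\alpha\|\le1/(\nu_mQ_{m-1})$. Two further facts hold for almost every $\alpha$:

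- There is an absolute constant $B_0$ such that $Q_m\le e^{B_0m}$ for all large $m$ (Khinchin, 1964, Theorem 31).
- $\liminf_{N\to\infty}N^{-1}(\ln\ln N)\max_{m\le N}\nu_m=1/\ln2$ (Philipp, 1976).

Fix such an $\alpha$. For all large $l$, some $m\le2^l$ has $\nu_m\ge2^l/l$. The frequency $j_l:=Q_{m-1}$ then satisfies
$$j_l\le e^{B_02^l},\qquad j_l^2\,q_{j_l}\le\pi^2l^24^{-l}.$$
These frequencies depend only on $\alpha$. By Borel–Cantelli, for almost every $(\beta,t/D)$, both $\|j_l\beta\|$ and $\|j_lt/D\|$ exceed $l^{-2}$ for all large $l$.

Given $n$, take the largest $l$ with $(2\sigma+2)B_02^l\le\frac12\ln n$. Then $2^l$ is of order $\ln n$, and $j_l^{2\sigma+2}\le\sqrt n$. Keeping only the term $j_l$ gives
$$V_{n,\sigma}\ge\frac{l^{-8}}{\pi^2nl^24^{-l}+\sqrt n}=\frac{(\ln n)^{2-o(1)}}{n}.$$

The change of variables from $(L_2,L_3,L_4,t)$ to $(\alpha,\beta,t/D,D)$ preserves null sets. Fubini's theorem and Theorem 3 now give the stated rate.

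**Part (iv).** If $K\ge5$, then $\alpha_3:=d_3/D$ and $\alpha_4:=d_4/D$ are two free coordinates of the design. We have
$$q_j\ge\tilde q_j:=\|j\alpha_3\|^2+\|j\alpha_4\|^2.$$
Let $(\alpha_3,\alpha_4)$ be uniform on the unit square. Then $(j\alpha_3,j\alpha_4)$ is also uniform modulo one. So $E\tilde q_j^{-3/4}$ does not depend on $j$, and it is finite because $|x|^{-3/2}$ is locally integrable in the plane. Therefore
$$E\sum_{j\ge1}(j^2\tilde q_j)^{-3/4}\le C\sum_{j\ge1}j^{-3/2}<\infty.$$

For almost every design this series converges, so its terms are eventually below one. Hence $\sum_j(j^2\tilde q_j)^{-1}$ converges too. Since $p_j\le j^{-2}$, we conclude that $W<\infty$ for every $t$. ∎
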